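\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Recovering Clusters of Categorical Levels\\ at the Minimax Separation of Any Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact recovery of the clusters of equal coefficients in Gaussian linear regression with categorical predictors. Behdin, Benbaki, Radchenko and Mazumder proved that an $\ell_0$ fusion estimator recovers these clusters under three conditions: the nonzero clusters have comparable sizes, the tuning reflects this size, and every sparse pattern has an approximation error at least proportional to its impurity. We construct an estimator that needs only the third condition, for a smaller family of patterns. The same estimator recovers every $s$-sparse vector whose separation is 14 times the minimax separation of the given design over $2s$-sparse vectors, without knowing $s$. More generally, we determine the minimax separation within a factor of 11 for every design and every family of patterns closed under merging. These results hold at error probabilities polynomially small in the dimension, for any number of predictors and any rank of the design. No least squares criterion with a penalty on patterns is optimal in this sense. The guarantees are statistical, and the estimator is not computationally efficient.
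\end{abstract}

\section{Introduction}

Postcodes, product identifiers and medical codes enter regression models as nominal predictors with hundreds of levels. An analyst often wants to know which of these levels act on the response in the same way. We study this question in the model
\begin{equation}\label{model}
y=f^*+\epsilon,\qquad f^*=\alpha^*\one+X\beta^*,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_n),
\end{equation}
where the $p$ columns of the fixed matrix $X$ indicate the levels of $q$ categorical predictors. Levels of one predictor with equal coefficients form a cluster. The goal is to recover the resulting partition $\cG^*$ exactly.

Our starting point is the main result of \citet{bbrm}, whose estimator minimises
\begin{equation}\label{bbrm-est}
\tfrac1n\|y-\alpha\one-X\beta\|^2+\lambda_0\|\beta\|_0+\lambda\cdot(\text{number of clusters of }\beta).
\end{equation}
Their Theorem~3 gives exact recovery with probability $1-p^{-c}$ under three hypotheses. First, all nonzero true clusters have sizes of the same order $c^*$. Second, $\lambda_0\asymp\sigma^2\log(p)/n$ and $\lambda\asymp c^*\sigma^2\log(p)/n$. Third, for some $\kappa>1$ and a large enough constant,
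\begin{equation}\label{bbrm-cond}
w(\cG)\gtrsim \cE(\cG)\,\sigma^2\log(p)/n\qquad\text{for all $\kappa s^*$-sparse patterns }\cG .
\end{equation}
Here $s^*$ is the sparsity of $\beta^*$, $w(\cG)$ is the error of approximating $f^*$ within the pattern $\cG$, and $\cE(\cG)$ is the impurity of $\cG$ (see Section~\ref{sec:prelim}). We remove the first two hypotheses. We also find, up to a numerical constant, the separation between clusters that a given design really requires. It can be smaller than what \eqref{bbrm-cond} demands by a factor of order $\sqrt p$.

\subsection{Related Work}

\textbf{Recovering clusters of levels.} \citet{bondell} and \citet{song} fuse levels by penalising pairwise differences. \citet{stokell} attain the optimal separation for one predictor with a concave penalty; with several predictors they show that the oracle fit is a blockwise optimum. \citet{glamer,pdmr} cluster Group Lasso estimates, with guarantees that depend on an invertibility constant of the design. For continuous predictors, \citet{wang} analyse $\ell_0$ fusion through a ratio similar to $w(\cG)/\cE(\cG)$ and prove a lower bound over classes defined by that ratio. In variable selection, \citet{gao} show that subset selection is optimal in the worst case over a class of random designs. We know of no result in this literature that matches the minimax separation of each individual design.

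\noindent\textbf{Testing many hypotheses.} For finitely many known means, the union--Bhattacharyya bound controls the error by a sum of terms $\exp(-d^2/8\sigma^2)$, where $d$ runs over the distances to the competing means. For composite hypotheses, the closest work is that of \citet{gjn}. They combine pairwise tests of convex sets using Perron--Frobenius weights. Their bound involves the distances between whole sets, although different competitors may approach the true set at different places. Ours involves the distances from one mean vector at a time, and it does not require convexity.

\subsection{Summary of the Approach and Contributions}

We select the pattern with the largest tempered marginal likelihood under a specially built prior. Whenever this prior has an atom in one pattern, it also has atoms at suitable projections of that point onto the other patterns. An atom and its projection gain equally from the noise inside the true model. As a result, the dimensions of the models cancel from the comparison.

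Several ingredients have precedents. The weighting extends that of \citet{gjn} from a matrix indexed by hypotheses to an operator on mean vectors. Priors have been projected between models by \citet{mcculloch}, and defined through a Markov chain that moves between models by \citet{cano}. The square root of the likelihood is used as in \citet{barroncover} and \citet{leung}. To reach nonconvex sets, we branch over projections onto intersections of half-spaces, which are modelled on Haugazeau's method \citep[see][]{bauschke}.

\noindent\textbf{A general criterion.} For an arbitrary class of mean vectors, we give a sufficient condition and a necessary condition for exact recovery (Theorems~\ref{thm:upper} and~\ref{thm:lower}). They differ by a factor of two in the noise level and by a margin that allows for the error of the oracle fit.

\noindent\textbf{Cluster recovery.} Our main result, Theorem~\ref{thm:main}, gives a single estimator with two guarantees. It succeeds under \eqref{bbrm-cond} with $\kappa=1$, for arbitrary cluster sizes. It also succeeds at a constant multiple of the minimax separation of the design at twice the true sparsity. Theorem~\ref{thm:minimax} gives a formula for the minimax separation.

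\noindent\textbf{Limits of penalisation.} Neither guarantee holds for \eqref{bbrm-est}. The second fails for every penalty that is a function of the pattern (Propositions~\ref{prop:sizes} and~\ref{prop:pen}).

\noindent\textbf{Organisation.} Section~\ref{sec:method} defines the estimator, Section~\ref{sec:theory} states its properties, and Section~\ref{sec:alg} comments on computation. The proofs are in the Appendix.

\section{Problem Formulation and Proposed Methodology}\label{sec:method}

\subsection{Notation}

Let $\cI_j\subseteq[p]$ index the levels of predictor $j$. A \emph{pattern} is a partition of $[p]$ into clusters, each contained in one $\cI_j$. The pattern $\cG(\beta)$ joins two levels of a predictor exactly when their coefficients agree, and $\cG^*=\cG(\beta^*)$. The \emph{separation} $\Delta_{\min}(\beta)$ is the smallest nonzero difference between two coefficients of the same predictor, or $\infty$ if there is none. Set
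\[
V_\cG=\{\alpha\one+X\beta:\ \alpha\in\R,\ \beta\text{ is constant on each cluster of }\cG\},
\]
and let $P_\cG$ be the orthogonal projection onto this subspace. Norms are Euclidean, and $d(f,A)$ is the distance from $f$ to $A$, with $d(f,\emptyset)=\infty$.

A \emph{merge} replaces two clusters of one predictor by their union. We write $\cG\wedge\cH$ for the coarsest common refinement of two patterns. The sparsity of a pattern is
\[
s(\cG)=\min\{\|\beta\|_0:\cG(\beta)=\cG\}=\sum_{j=1}^q\Big(|\cI_j|-\max_{G\in\cG,\,G\subseteq\cI_j}|G|\Big).
\]
Merges do not increase it, and $s(\cG\wedge\cH)\le s(\cG)+s(\cH)$. Put $s^*=s(\cG^*)$ and $\cT_s=\{\cG:s(\cG)\le s\}$.

\begin{definition}[Classes and Confusion Sums]
A \emph{class} $\cF$ assigns to each pattern $\cG$ an arbitrary set $\cF_\cG\subseteq V_\cG$, possibly empty. Its \emph{members} are the pairs $(\cG,f)$ with $f\in\cF_\cG$. For $c>0$, the \emph{confusion sum} at a member is
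\[
S_c(\cG,f)=\sum_{\cH\ne\cG}\exp\Big(-\frac{d(f,\cF_\cH)^2}{c\sigma^2}\Big).
\]
The class is \emph{$\delta$-recoverable} if some estimator $\tilde\cG$, possibly randomised, satisfies $\p_f(\tilde\cG\ne\cG)\le\delta$ for all members. Here $\p_f$ refers to $y\sim\mathcal N(f,\sigma^2I_n)$.
\end{definition}

\subsection{Estimator}\label{sec:est}

The inputs are a class $\cF$, a level $\eta\in(0,1)$ and, for each pattern, a finite set of \emph{directions} $\cA_\cG=-\cA_\cG\subset V_\cG$ with
\begin{equation}\label{directions}
\sum_{a\in\cA_\cG}\exp\big(-\|a\|^2/8\sigma^2\big)\le\eta^{1/4}.
\end{equation}
The inputs used for our main result depend only on $X$, $\sigma$ and the confidence level; they are given in Appendix~\ref{app:cluster}. Define the \emph{margin} and the \emph{regular set} of a pattern by
\[
B_\cG=\{h\in V_\cG:\langle a,h\rangle\le\|a\|^2\text{ for all }a\in\cA_\cG\},\qquad
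R_\cG=\{f\in\cF_\cG:S_8(\cG,f)\le\eta\}.
\]

\noindent\textbf{Step 1: branching projection.} Given $u\in\R^n$ and a pattern $\cH$, grow a tree whose nodes are words $\omega$ over the alphabet $\cA_\cH$. Each node carries a nonempty polyhedron $C_\omega\subseteq V_\cH$ and the point $x_\omega$ of $C_\omega$ nearest to $u$. At the root, $C_\emptyset=V_\cH$ and $x_\emptyset=P_\cH u$. A node is \emph{terminal} if $x_\omega\in R_\cH$, and then it has no children. Otherwise it has a child $\omega a$ for each $a\in\cA_\cH$ such that
\[
C_{\omega a}=C_\omega\cap\{z:\langle a,z-x_\omega\rangle\ge\|a\|^2\}
\]
is nonempty. Let $Q_\cH(u,\cdot)$ be the measure on $R_\cH$ to which each terminal node contributes an atom at $x_\omega$ of mass
\begin{equation}\label{weight}
\exp\Big(-\frac{\|u-x_\emptyset\|^2}{8\sigma^2}-\frac{\|x_\omega-x_\emptyset\|^2}{4\sigma^2}\Big).
\end{equation}

\noindent\textbf{Step 2: prior.} For a family $\mu=(\mu_\cG)$ of countably supported measures on the regular sets, let
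\[
(T\mu)_\cH=\sum_{\cG\ne\cH}\int Q_\cH(u,\cdot)\,\mu_\cG(du).
\]
Lemma~\ref{lem:tree} shows that $T$ multiplies total mass by at most $\eta$. Let $\mu^0$ be a unit mass at any point of any regular set; if all are empty, the output is arbitrary. The prior
\begin{equation}\label{prior}
\nu=\sum_{k\ge0}(2\eta)^{-k}T^k\mu^0
\end{equation}
has total mass between 1 and 2, and it satisfies
\begin{equation}\label{domination}
T\nu=2\eta(\nu-\mu^0)\le2\eta\,\nu .
\end{equation}

\noindent\textbf{Step 3: selection.} Return a pattern $\widehat\cG$ that maximises the score
\[
M_\cG(y)=\int\exp\big(-\|y-u\|^2/4\sigma^2\big)\,\nu_\cG(du).
\]

\section{Statistical Properties}\label{sec:theory}

\textbf{Model Setup.} The data follow \eqref{model}. Nothing is assumed about $n$, $q$, the rank of $X$ or the numbers of observations per level.

\subsection{General Recovery Bounds}

\begin{theorem}\label{thm:upper}
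Suppose that every $f\in f^*+2B_{\cG^*}$ belongs to $\cF_{\cG^*}$ and satisfies $S_8(\cG^*,f)\le\eta$. Then $\p(\widehat\cG\ne\cG^*)\le3\eta$.
\end{theorem}

Thus the classical bound for known means survives, with the same constant in the exponent, when each pattern has an unknown mean in a possibly nonconvex set. The theorem remains valid if $\sigma$ is only an upper bound on the noise level. The next result is a converse that applies to all estimators.

\begin{theorem}\label{thm:lower}
If $\cF$ is $\delta$-recoverable and $\delta\le1/10$, then $S_2(\cG,f)\le\delta$ for every member $(\cG,f)$.
\end{theorem}

In this generality, the differences between the two conditions are unavoidable.

\begin{proposition}\label{prop:sharp}
No estimator satisfies Theorem~\ref{thm:upper} with $S_8$ replaced by $S_c$ for some $c<8$, or with $2B_{\cG^*}$ replaced by $\{0\}$. Theorem~\ref{thm:lower} is false with $S_2$ replaced by $S_c$ for any $c>2$.
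\end{proposition}

\subsection{Cluster Recovery Guarantees}

From now on we fix an error probability $0<\delta\le\min(1/p,1/10)$.

\subsubsection{Preliminaries}\label{sec:prelim}

The impurity of $\cH$ relative to $\cG$ is
\[
\cE(\cH\mid\cG)=\sum_{H\in\cH}\Big(|H|-\max_{G\in\cG}|H\cap G|\Big).
\]
It vanishes exactly when $\cH$ refines $\cG$. The quantities of \citet{bbrm} in \eqref{bbrm-cond} are $\cE(\cG)=\cE(\cG\mid\cG^*)$ and $w(\cG)=d(f^*,V_\cG)^2/n$.

\begin{definition}[Minimax Separation]
For a family of patterns $\cT$ and $\Delta\ge0$, let $\cF(\cT,\Delta)$ be the class with
\[
\cF_\cG(\cT,\Delta)=\{\alpha\one+X\beta:\ \cG(\beta)=\cG,\ \Delta_{\min}(\beta)\ge\Delta\}\qquad\text{for }\cG\in\cT,
\]
and with empty sets for the other patterns. The \emph{minimax separation} $\Delta^*(\cT)$ is the infimum of the $\Delta>0$ for which this class is $\delta$-recoverable. The \emph{counting separation} $\Delta_0(\cT)$ is the infimum of the $\Delta>0$ for which $S_2\le\delta$ at all its members.
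\end{definition}

Both quantities refer to the design at hand, and they may be infinite.

\subsubsection{Main result}

\begin{theorem}\label{thm:main}
There is a choice of inputs, depending only on $X$, $\sigma$ and $\delta$, for which $\p(\widehat\cG=\cG^*)\ge1-\delta$ whenever at least one of the following conditions holds:
\begin{enumerate}
\item[(a)] $w(\cG)\ge1000\,\cE(\cG)\,\sigma^2\log(1/\delta)/n$ for all $s^*$-sparse patterns $\cG$;
\item[(b)] $\Delta_{\min}(\beta^*)\ge14\,\Delta^*(\cT_{2s^*})$.
\end{enumerate}
\end{theorem}

\begin{remark}
With $\delta=p^{-c}$, part (a) strengthens the recovery guarantee in Theorem~3 of \citet{bbrm}. The cluster sizes are unrestricted, the estimator does not use $c^*$, and $\kappa=1$ suffices. We have not optimised the constants.
\end{remark}

\begin{remark}
Part (b) is a comparison with all other methods. Suppose that some procedure, tuned with knowledge of $s$ and $\Delta$, recovers all $2s$-sparse vectors of separation $\Delta$ on a given design, with error at most $\delta$. Then $\widehat\cG$ does the same for all $s$-sparse vectors of separation $14\Delta$, knowing neither $s$ nor $\Delta$.
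\end{remark}

\subsubsection{A Formula for the Minimax Separation}

Call $\cT$ \emph{closed under merging} if every merge of a pattern in $\cT$ gives a pattern in $\cT$. Upper bounds on the sparsity, on the numbers of clusters or on the number of active predictors all define such families. So does a lower bound on the cluster sizes.

\begin{theorem}\label{thm:minimax}
For every design and every family $\cT$ closed under merging,
\[
\Delta_0(\cT)\le\Delta^*(\cT)\le11\,\Delta_0(\cT).
\]
The upper bound is attained by the estimator of Section~\ref{sec:est} with $\cF=\cF(\cT,3\Delta_0(\cT))$.
\end{theorem}

To interpret this, take a member $(\cG,f)$ of $\cF(\cT,1)$. Let $d_k(\cG,f)$ be the $k$th smallest of its distances to the sets $\cF_\cH(\cT,1)$, $\cH\ne\cG$, and put
\[
\Gamma=\sigma\sup_{\cG,f,k}\frac{\sqrt{\log(k/\delta)}}{d_k(\cG,f)}.
\]
Keeping only the first $k$ terms of $S_2$ gives $\Delta_0(\cT)\ge\sqrt2\,\Gamma$, and $\sum_k(\delta/k)^2\le\delta$ gives $\Delta_0(\cT)\le2\Gamma$. Hence $\Delta^*(\cT)\asymp\Gamma$. In the language of \eqref{bbrm-cond}, the $k$th best competing pattern must have approximation error at least of order $\sigma^2\log(k/\delta)/n$, where only separated vectors are used in the approximation. Imposed over the class, this condition is both necessary and sufficient up to constants.

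\begin{remark}
The range of $\delta$ is a limitation. For $1/p<\delta\le1/10$, apply Theorem~\ref{thm:minimax} at level $1/p=\delta^m$. Multiplying $\Delta$ by $\sqrt m$ raises each term of $S_2$ to the power $m$, so the theorem holds with $11\sqrt m$ in place of $11$. This is a constant for $\delta=p^{-c}$ with any fixed $c>0$. We do not obtain a constant factor for fixed $\delta$.
\end{remark}

\subsubsection{Comparison with Existing Results}

A sharper analysis of \eqref{bbrm-est} could not give either part of Theorem~\ref{thm:main}. In this section $\delta=1/p$.

\begin{proposition}\label{prop:sizes}
Let $q=1$ and $X=I_p$ with $p=3m+1$. Let $\beta^*$ take the values $0,\Delta,2\Delta$ on $2m$, $m$ and one levels respectively, where $\Delta^2=4000\sigma^2\log p$. Then condition (a) holds. However, with probability tending to one as $m\to\infty$, no minimiser of \eqref{bbrm-est} has pattern $\cG^*$, for any $\lambda,\lambda_0\ge0$.
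\end{proposition}

For part (b), consider $q\ge5$ binary predictors that are varied one at a time. Observation $0$ has all predictors at their first level. Observation $j\in[q]$ has only predictor $j$ at its second level. Thus $n=q+1$, $p=2q$, and the effect of predictor $j$ is $f_j-f_0$. Let $e_0$ be the coordinate vector of observation $0$. The means $0$ and $\Delta e_0$ both have separation at least $\Delta$, and both satisfy the cluster size assumption of \citet{bbrm}.

\begin{proposition}\label{prop:pen}
In this design the following statements hold.
\begin{enumerate}
\item[(i)] $\Delta^*(\cT)\le6\sigma\sqrt{\log p}$ for every family $\cT$.
\item[(ii)] Let $\mathrm{pen}$ be any nonrandom function of the pattern. If $0<\Delta\le\sigma q^{1/4}$, a minimiser of $d(y,V_\cG)^2+\mathrm{pen}(\cG)$ fails with probability greater than $1/4$ at one of the means $0$ and $\Delta e_0$.
\item[(iii)] For large $q$ and any fixed $\lambda,\lambda_0\ge0$, the same is true of \eqref{bbrm-est} whenever $0<\Delta\le\sigma\sqrt{q\log(q)/2}$.
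\end{enumerate}
\end{proposition}

So in this design \eqref{bbrm-est} needs a separation larger than ours by a factor of order at least $\sqrt p$. Bounds based on distances between whole hypotheses also lose a polynomial factor here. Split the $\Delta$-separated vectors into convex pieces according to the signs of the effects. Raising $f_0$ by $\Delta$ turns effects $\Delta$ and $2\Delta$ into $0$ and $\Delta$. Hence the all-positive piece lies within $\Delta$ of $2^q-1$ pieces with other patterns. The matrix of pairwise risks used by \citet{gjn} therefore has spectral norm at least $\sqrt{2^q-1}\,e^{-\Delta^2/8\sigma^2}$, which is small only if $\Delta\gtrsim\sigma\sqrt q$.

\section{Algorithmic Considerations}\label{sec:alg}

The series defining the scores converge geometrically. The $k$th term of \eqref{prior} has mass at most $2^{-k}$. By the proof of Lemma~\ref{lem:tree}, the terminal nodes of depth $m$ in one tree have total mass at most $\eta^{m/4}$. Given membership tests for the regular sets, the scores can thus be evaluated to any accuracy. This involves enumerating patterns and is not practical in large problems.

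An efficient method with guarantee (a) on all designs should not be expected. Take a collection of triples from $[3s]$ that contains a unique exact cover. Use one binary predictor per triple, one observation per element, and a baseline observation that lies in no triple. Let $f^*$ equal $0$ at the baseline and $r$ elsewhere. Then $\cG^*$ is the exact cover. Any other $s$-sparse pattern leaves an element uncovered, so $nw(\cG)\ge r^2/2$, while $\cE(\cG)\le s$. Condition (a) holds once $r^2\ge2000s\sigma^2\log(1/\delta)$. A polynomial-time method would therefore solve all uniquely solvable instances of exact cover by triples \citep[compare][]{vv}.

\begin{thebibliography}{99}\small

\bibitem[Barron and Cover(1991)]{barroncover}
A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37:1034--1054, 1991.

\bibitem[Bauschke and Combettes(2017)]{bauschke}
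H.~H. Bauschke and P.~L. Combettes. \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}. Springer, second edition, 2017.

\bibitem[Behdin et~al.(2026)]{bbrm}
K.~Behdin, R.~Benbaki, P.~Radchenko and R.~Mazumder. Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854, 2026.

\bibitem[Bondell and Reich(2009)]{bondell}
H.~D. Bondell and B.~J. Reich. Simultaneous factor selection and collapsing levels in ANOVA. \emph{Biometrics}, 65:169--177, 2009.

\bibitem[Cano et~al.(2008)]{cano}
J.~A. Cano, D.~Salmer\'on and C.~P. Robert. Integral equation solutions as prior distributions for Bayesian model selection. \emph{TEST}, 17:493--504, 2008.

\bibitem[Gao and Aragam(2025)]{gao}
M.~Gao and B.~Aragam. Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990, 2025.

\bibitem[Goldenshluger et~al.(2015)]{gjn}
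A.~Goldenshluger, A.~Juditsky and A.~Nemirovski. Hypothesis testing by convex optimization. \emph{Electron. J. Stat.}, 9:1645--1712, 2015.

\bibitem[Ingster and Suslina(2003)]{ingster}
Yu.~I. Ingster and I.~A. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.

\bibitem[Leung and Barron(2006)]{leung}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \emph{IEEE Trans. Inform. Theory}, 52:3396--3410, 2006.

\bibitem[McCulloch and Rossi(1992)]{mcculloch}
R.~E. McCulloch and P.~E. Rossi. Bayes factors for nonlinear hypotheses and likelihood distributions. \emph{Biometrika}, 79:663--676, 1992.

\bibitem[Nowakowski et~al.(2021)]{glamer}
S.~Nowakowski, P.~Pokarowski and W.~Rejchel. Group Lasso merger for sparse prediction with high-dimensional categorical data. arXiv:2112.11114, 2021.

\bibitem[Nowakowski et~al.(2022)]{pdmr}
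S.~Nowakowski, P.~Pokarowski, W.~Rejchel and A.~So{\l}tys. Improving Group Lasso for high-dimensional categorical data. arXiv:2210.14021, 2022.

\bibitem[Song et~al.(2025)]{song}
C.~Song, Z.~Zheng, B.~Li and L.~Xue. Collapsing categories for regression with mixed predictors. arXiv:2511.06542, 2025.

\bibitem[Stokell et~al.(2021)]{stokell}
B.~G. Stokell, R.~D. Shah and R.~J. Tibshirani. Modelling high-dimensional categorical data using nonconvex fusion penalties. \emph{J. R. Stat. Soc. Ser. B}, 83:579--611, 2021.

\bibitem[Valiant and Vazirani(1986)]{vv}
L.~G. Valiant and V.~V. Vazirani. NP is as easy as detecting unique solutions. \emph{Theoret. Comput. Sci.}, 47:85--93, 1986.

\bibitem[van Dongen(2000)]{dongen}
S.~van Dongen. Performance criteria for graph clustering and Markov cluster experiments. Report INS-R0012, CWI, Amsterdam, 2000.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

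\bibitem[Wang et~al.(2024)]{wang}
W.~Wang, S.~Wu, Z.~Zhu, L.~Zhou and P.~X.-K. Song. Supervised homogeneity fusion: a combinatorial approach. \emph{Ann. Statist.}, 52:285--310, 2024.

\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section*{Proofs and Technical Details}

By rescaling, we take $\sigma=1$ in all proofs. The standard normal density and distribution function are $\varphi$ and $\Phi$.

\section{Proof of Theorem~\ref{thm:upper}}

The branching projection has small total mass. Yet, seen from any point well inside the regular set, it is as good as the orthogonal projection.

\begin{lemma}\label{lem:tree}
Let $u\in\R^n$ and let $\cH$ be a pattern.
\begin{enumerate}
\item[(i)] The total mass of $Q_\cH(u,\cdot)$ is at most $\exp(-d(u,\cF_\cH)^2/8)$.
\item[(ii)] If $z+B_\cH\subseteq R_\cH$, then
\[
\int e^{-\|z-x\|^2/4}\,Q_\cH(u,dx)\ge\exp\Big(-\frac{\|u-P_\cH u\|^2}{8}-\frac{\|z-P_\cH u\|^2}{4}\Big).
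\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $C_\omega\subseteq V_\cH$, the point $x_\omega$ is also the projection of $x_\emptyset$ onto the closed convex set $C_\omega$. Hence
\begin{equation}\label{obtuse}
\|z-x_\emptyset\|^2\ge\|z-x_\omega\|^2+\|x_\omega-x_\emptyset\|^2\qquad\text{for all }z\in C_\omega.
\end{equation}
A child has $x_{\omega a}\in C_\omega$, and $\|x_{\omega a}-x_\omega\|\ge\|a\|$ by Cauchy--Schwarz. Applying \eqref{obtuse} along a branch gives
\begin{equation}\label{growth}
\|x_\omega-x_\emptyset\|^2\ge\sum_{l=1}^m\|a_l\|^2\qquad\text{for each node }\omega=a_1\cdots a_m.
\end{equation}

(i) Put $\pi(a)=e^{-\|a\|^2/8}$. By Pythagoras and \eqref{growth}, the mass \eqref{weight} of a terminal node equals
\[
e^{-\|u-x_\omega\|^2/8}\,e^{-\|x_\omega-x_\emptyset\|^2/8}\le e^{-d(u,\cF_\cH)^2/8}\prod_{l=1}^m\pi(a_l).
\]
By \eqref{directions}, $\pi$ has total mass below one, so we can complete it to a probability with an extra letter. Each product is then the probability that an i.i.d.\ sequence begins with $\omega$. No terminal word is a prefix of another. These events are therefore disjoint, and the products sum to at most one.

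(ii) We have $z\in C_\emptyset$. Suppose that $z\in C_\omega$ and $\omega$ is not terminal. Then $x_\omega\notin R_\cH$, so $x_\omega-z\notin B_\cH$. As $\cA_\cH$ is symmetric, some $a\in\cA_\cH$ satisfies $\langle a,z-x_\omega\rangle>\|a\|^2$. Thus $z\in C_{\omega a}$, and we move to this child.

Along the resulting branch, $\sum_l\|a_l\|^2\le\|z-x_\emptyset\|^2$ by \eqref{obtuse} and \eqref{growth}. The alphabet is finite and does not contain $0$, by \eqref{directions}. So the branch ends at a terminal node $\omega$ with $z\in C_\omega$. This node alone contributes
\[
\exp\Big(-\frac{\|u-x_\emptyset\|^2}{8}-\frac{\|x_\omega-x_\emptyset\|^2+\|z-x_\omega\|^2}{4}\Big)
\]
to the integral, and \eqref{obtuse} gives the claim.
\end{proof}

For $u\in R_\cG$, part (i) bounds the total mass of $\sum_{\cH\ne\cG}Q_\cH(u,\cdot)$ by $S_8(\cG,u)\le\eta$. This justifies Step~2 of the construction.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
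Write $P=P_{\cG^*}$ and $B=B_{\cG^*}$. Decompose $y=z+\xi$, where $z=f^*+P\epsilon$ and $\xi=(I-P)\epsilon$ are independent. By \eqref{directions},
\[
\p(P\epsilon\notin B)\le\sum_{a\in\cA_{\cG^*}}e^{-\|a\|^2/2}\le\Big(\sum_{a\in\cA_{\cG^*}}e^{-\|a\|^2/8}\Big)^4\le\eta.
\]
Condition on a value $z\in f^*+B$. Since $B$ is convex, $z+B\subseteq f^*+2B\subseteq R_{\cG^*}$.

For $u\in\R^n$ and $u^\perp=u-Pu$, we have
\begin{equation}\label{factor}
e^{\|\xi\|^2/4}\,e^{-\|y-u\|^2/4}=e^{-\|z-Pu\|^2/4}\,e^{\langle\xi,u^\perp\rangle/2-\|u^\perp\|^2/4}.
\end{equation}
The atoms of $\nu_{\cG^*}$ have $u^\perp=0$. Therefore
\[
e^{\|\xi\|^2/4}M_{\cG^*}(y)=\int e^{-\|z-x\|^2/4}\,\nu_{\cG^*}(dx)=:Z(z)
\]
does not depend on $\xi$. For general $u$, the last factor in \eqref{factor} has expectation $e^{-\|u^\perp\|^2/8}$, or less if the noise level is below one. Let $N=e^{\|\xi\|^2/4}\sum_{\cG\ne\cG^*}M_\cG(y)$. By Lemma~\ref{lem:tree}(ii) and then \eqref{domination},
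\begin{align*}
\E[N\mid z]&\le\sum_{\cG\ne\cG^*}\int e^{-\|z-Pu\|^2/4-\|u^\perp\|^2/8}\,\nu_\cG(du)\\
&\le\int e^{-\|z-x\|^2/4}\,(T\nu)_{\cG^*}(dx)\ \le\ 2\eta\,Z(z).
\end{align*}
If $Z(z)$ were zero, these inequalities would force every $\nu_\cG$ to vanish, which is impossible. An error implies $N\ge Z(z)$. By Markov's inequality, this has conditional probability at most $2\eta$. Adding $\p(P\epsilon\notin B)$ gives $3\eta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

This is a standard change of measure. Let $\tilde\cG$ have error at most $\delta$ on $\cF$, and put $t=\Phi^{-1}(1-\delta)>5/4$. Take members $(\cG,f)$ and $(\cH,f')$ with $\cH\ne\cG$, and let $r=\|f-f'\|$. Since $\p_{f'}(\tilde\cG=\cH)\ge\Phi(t)$, the Neyman--Pearson lemma gives
\[
\p_f(\tilde\cG=\cH)\ge\Phi(t-r).
\]
The left side is at most $\delta=\Phi(-t)$, so $r\ge5/2$. For $x\ge1$ we have $\Phi(-x)\ge x\varphi(x)/(1+x^2)\ge\varphi(x)/(1+x)$. Hence
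\[
\Phi(t-r)\ge\Phi(1-r)\ge\frac{e^{r-1/2}}{\sqrt{2\pi}\,r}\,e^{-r^2/2}\ge e^{-r^2/2},
\]
because the fraction increases for $r\ge1$ and exceeds one at $r=5/2$. Taking the supremum over $f'\in\cF_\cH$ and summing over $\cH$ gives $S_2(\cG,f)\le\p_f(\tilde\cG\ne\cG)\le\delta$. \qed

\section{Proofs of the Cluster Recovery Results}\label{app:cluster}

\subsection{Preliminaries}

Put $L=\log(1/\delta)$ and $\eta=\delta^2$, so that $3\eta\le\delta$. Both theorems use this level and the following directions.

Let $\cK$ be obtained from $\cG$ by $k\ge1$ merges. The orthogonal complement $W$ of $V_\cK$ in $V_\cG$ has dimension at most $k$. If $W\ne\{0\}$, its unit sphere contains a $1/2$-net with at most $5^k$ points \citep[Corollary~4.2.13]{vershynin}. Add the negatives of these points and multiply them all by $\sqrt{32kL}$. Let $\cA_\cG$ be the union of the resulting sets over all $k$ and $\cK$. There are at most $(p^2/2)^k$ choices of $\cK$, and $p\le1/\delta$. Thus
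\[
\sum_{a\in\cA_\cG}e^{-\|a\|^2/8}\le\sum_{k\ge1}2(5p^2/2)^k\delta^{4k}\le\sum_{k\ge1}(5\delta^2)^k\le\delta\le\eta^{1/4},
\]
as \eqref{directions} requires.

For $\Delta>0$ we have $\cF_\cG(\cT,\Delta)=\Delta\,\cF_\cG(\cT,1)$. So the confusion sum at $(\cG,\Delta f)$ is a continuous nonincreasing function of $\Delta$. If $|\cT|\ge2$, it follows that $\Delta_0(\cT)>0$ and that, when it is finite, $S_2\le\delta$ holds throughout $\cF(\cT,\Delta_0(\cT))$. Theorem~\ref{thm:lower} gives
\begin{equation}\label{lowerbd}
\Delta_0(\cT)\le\Delta^*(\cT).
\end{equation}

We use four lemmas, proved in Section~\ref{app:lemmas}.

\begin{lemma}\label{lem:margin}
Let $h\in2B_\cG$. Then $d(h,V_\cK)\le8\sqrt{2L}$ if $\cK$ is obtained from $\cG$ by one merge, and $d(h,V_\cH)\le13\sqrt{\cE(\cH\mid\cG)L}$ for every pattern $\cH$.
\end{lemma}

\begin{lemma}\label{lem:twopoint}
Let $D=\Delta_0(\cT)<\infty$. Suppose that $\cH$ and $\cH\wedge\cG(\beta)$ are distinct patterns in $\cT$. Let $g$ be the smallest nonzero value of $|\beta_k-\beta_l|$ with $k,l$ in the same cluster of $\cH$. Then $d(\alpha\one+X\beta,V_\cH)\ge(g/D)\sqrt{2L}$.
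\end{lemma}

\begin{lemma}\label{lem:stable}
Let $\cT$ be closed under merging, $D=\Delta_0(\cT)<\infty$ and $c>0$. If $f\in\cF_\cG(\cT,(c+8)D)$, then $f+2B_\cG\subseteq\cF_\cG(\cT,cD)$.
\end{lemma}

\begin{lemma}\label{lem:union}
Let $\cF$ be the union of $m$ classes, each of which has its own sum $S_{64}$ at most one at all its members. Suppose that $\|f-f'\|^2\ge\rho$ for any two members of $\cF$ with different patterns. Then $S_8\le2m\,e^{-\rho/16}$ throughout $\cF$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $D_s=\Delta_0(\cT_s)$. For each $s=0,\dots,p-1$ we define two classes, which are empty at the patterns with $s(\cG)\ne s$. For $s(\cG)=s$, set
\begin{align*}
\cF^{a,s}_\cG&=\big\{f\in V_\cG:\ d(f,V_\cH)\ge18\sqrt{\cE(\cH\mid\cG)L}\ \text{ for all }\cH\in\cT_s\big\},\\
\cF^{b,s}_\cG&=\cF_\cG(\cT_{2s},6D_{2s}).
\end{align*}
The second set is taken to be empty if $D_{2s}=\infty$. The input class $\cF$ is the union of these $2p$ classes. It depends only on $X$, $\sigma$ and $\delta$.

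\medskip\noindent\textbf{Members with different patterns are far apart.} We first claim that
\begin{equation}\label{far}
d(f,V_\cH)^2\ge72L\qquad\text{if }f\in\cF_\cG,\ s(\cH)\le s(\cG)\text{ and $\cH$ does not refine }\cG.
\end{equation}
For $f\in\cF^{a,s}_\cG$, this follows from $\cE(\cH\mid\cG)\ge1$. For $f\in\cF^{b,s}_\cG$, the patterns $\cH$ and $\cH\wedge\cG$ are distinct and lie in $\cT_{2s}$. Lemma~\ref{lem:twopoint} then applies with $g\ge6D_{2s}$.

Now take members $(\cG,f)$ and $(\cH,f')$ with $\cG\ne\cH$, labelled so that $s(\cH)\le s(\cG)$. If $\cH$ does not refine $\cG$, then \eqref{far} gives $\|f-f'\|^2\ge72L$. Otherwise $s(\cH)=s(\cG)$ and $\cG$ does not refine $\cH$. The same bound then follows with the roles exchanged.

\medskip\noindent\textbf{Each of the $2p$ classes has $S_{64}\le1$.} There is only one pattern with $s=0$, so let $s\ge1$. The class $\cF^{b,s}$ is contained in six times $\cF(\cT_{2s},D_{2s})$. As $36/64\ge1/2$, it has $S_{64}\le\delta$.

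For $\cF^{a,s}$ we use impurity in both directions, as in the distance of \citet{dongen}. Fix $\cG$, and let $k(\cH)=\max\{\cE(\cH\mid\cG),\cE(\cG\mid\cH)\}$, which is positive for $\cH\ne\cG$. Applying the definition of the class at both patterns shows that $\cF^{a,s}_\cG$ and $\cF^{a,s}_\cH$ are at squared distance at least $324\,k(\cH)L$.

At most $p^{4k}$ patterns have $k(\cH)=k$. Indeed, deleting at most $k$ levels makes $\cH$ refine $\cG$, and deleting at most $k$ more makes $\cG$ refine $\cH$. So the two patterns agree outside some set of $\min(2k,p)$ levels. We recover $\cH$ by reinserting these levels one at a time. Each insertion is described by a pair $(l,l')\in[p]^2$: level $l$ joins the cluster of $l'$, or starts a new cluster if $l'=l$. Consequently
\[
S_{64}\le\sum_{k\ge1}p^{4k}\delta^{324k/64}\le\sum_{k\ge1}\delta^k\le1 .
\]

\medskip\noindent\textbf{Combining the classes.} Lemma~\ref{lem:union} gives $S_8\le4p\,\delta^{9/2}\le\delta^2=\eta$ throughout $\cF$. By Theorem~\ref{thm:upper}, it remains to show that $f^*+2B_{\cG^*}\subseteq\cF_{\cG^*}$.

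Under (a), let $h\in2B_{\cG^*}$ and $\cH\in\cT_{s^*}$. Lemma~\ref{lem:margin} yields
\[
d(f^*+h,V_\cH)\ge\big(\sqrt{1000}-13\big)\sqrt{\cE(\cH)L}\ge18\sqrt{\cE(\cH)L},
\]
so $f^*+h\in\cF^{a,s^*}_{\cG^*}$. Under (b), \eqref{lowerbd} shows that $D_{2s^*}$ is finite and $\Delta_{\min}(\beta^*)\ge14D_{2s^*}$. Lemma~\ref{lem:stable} with $\cT=\cT_{2s^*}$ and $c=6$ gives $f^*+2B_{\cG^*}\subseteq\cF^{b,s^*}_{\cG^*}$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}

The lower bound is \eqref{lowerbd}. For the upper bound, we may assume that $|\cT|\ge2$ and $D=\Delta_0(\cT)<\infty$. Take $\cF=\cF(\cT,3D)$. Each term of its sum $S_8$ is the corresponding term of $S_2$ for $\cF(\cT,D)$, raised to the power $9/4$. Hence $S_8\le\delta^{9/4}\le\eta$ throughout $\cF$. If $\cG^*\in\cT$ and $\Delta_{\min}(\beta^*)\ge11D$, then Lemma~\ref{lem:stable} with $c=3$ gives $f^*+2B_{\cG^*}\subseteq\cF_{\cG^*}$. By Theorem~\ref{thm:upper}, the error probability is at most $3\eta\le\delta$. \qed

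\subsection{Proofs of the Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:margin}]
Let $\cK$ be obtained from $\cG$ by $k$ merges, and let $W$ be as above. Then $d(h,V_\cK)$ is the norm of the projection of $h$ onto $W$. Every point $e$ of the symmetrised net satisfies $\langle e,h\rangle\le2\sqrt{32kL}=8\sqrt{2kL}$. For $k=1$ the net is the whole unit sphere of $W$, which proves the first claim. In general, two unit vectors within distance $1/2$ have inner product at least $7/8$. Thus $d(h,V_\cK)\le\frac87\cdot8\sqrt{2kL}\le13\sqrt{kL}$.

Given $\cH$, let $\cK$ be the finest common coarsening of $\cG$ and $\cH$. A cluster of $\cH$ that meets $m$ clusters of $\cG$ forces at most $m-1$ merges, and it contributes at least $m-1$ to $\cE(\cH\mid\cG)$. So $\cK$ arises from $\cG$ by $k\le\cE(\cH\mid\cG)$ merges. Since $V_\cK\subseteq V_\cH$, the second claim follows; for $k=0$ we simply have $h\in V_\cH$.
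\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:twopoint}]
As $|\cT|\ge2$, we have $D>0$. Rescale $(\alpha,\beta)$ so that $g=D$, and let $f=\alpha\one+X\beta$. Take any $v=\alpha'\one+X\beta'$ with $\beta'$ constant on the clusters of $\cH$, and any $\gamma$ with $\cG(\gamma)=\cH$. For large $t$, the vector $\beta'+t\gamma$ has pattern $\cH$ and the vector $\beta+t\gamma$ has pattern $\cH\wedge\cG(\beta)$. Both have separation at least $D$. Thus $v+tX\gamma$ and $f+tX\gamma$ are members of $\cF(\cT,D)$ with different patterns. The bound $S_2\le\delta$ gives $e^{-\|f-v\|^2/2}\le\delta$, that is, $\|f-v\|\ge\sqrt{2L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stable}]
If every predictor has one cluster in $\cG$, then $\cF_\cG(\cT,cD)=V_\cG$ and the claim is trivial. Otherwise $|\cT|\ge2$ and $D>0$. Write $h\in2B_\cG$ as $b_0\one+Xb$, where $b$ takes a constant value $b_G$ on each cluster $G\in\cG$. Let $G,G'$ be clusters of one predictor with $b_G\ne b_{G'}$, and let $\cK\in\cT$ merge them. Then $\cK\wedge\cG(b)=\cG$. Lemmas~\ref{lem:twopoint} and~\ref{lem:margin} give
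\[
|b_G-b_{G'}|\le D\,d(h,V_\cK)/\sqrt{2L}\le8D.
\]
Hence adding $b$ to a vector with pattern $\cG$ and separation at least $(c+8)D$ preserves the pattern and leaves a separation of at least $cD$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:union}]
The hypotheses pass to closures, so we may assume that all the sets are closed. Fix a member $(\cG,f)$ of $\cF$ and one class $\cF'$ of the union that has a member with pattern other than $\cG$. Among such members, let $(\cH',f')$ be nearest to $f$. For every $\cH\ne\cG$, the triangle inequality gives $d(f',\cF'_\cH)\le2d(f,\cF'_\cH)$. Therefore
\[
\sum_{\cH\ne\cG}e^{-d(f,\cF'_\cH)^2/8}\le e^{-\rho/16}\sum_{\cH\ne\cG}e^{-d(f,\cF'_\cH)^2/16}
\le e^{-\rho/16}\Big(1+\sum_{\cH\ne\cH'}e^{-d(f',\cF'_\cH)^2/64}\Big)\le2e^{-\rho/16}.
\]
Summing over the classes proves the lemma.
\end{proof}

\section{Other Proofs}

We use a standard mixture bound \citep[see][]{ingster}. Let $n=q+1$, and let $v\in\one^\perp$ have independent, equally likely coordinates $\pm r/\sqrt q$ in an orthonormal basis of $\one^\perp$. The $\chi^2$ divergence of the law of $v+\epsilon$ from that of $\epsilon$ is $\cosh(r^2/q)^q-1\le e^{r^4/(2q)}-1$. Hence their total variation distance satisfies
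\begin{equation}\label{mixture}
\mathrm{TV}(v+\epsilon,\ \epsilon)\le\tfrac12\sqrt{e^{1/2}-1}<\tfrac12\qquad\text{if }r\le q^{1/4}.
\end{equation}
In the one-at-a-time design, let $\cG_0$ be the pattern with no effects and $\cG_1$ the pattern with all effects nonzero. Then $V_{\cG_0}=\R\one$ and $V_{\cG_1}=\R^n$.

\subsection{Proof of Proposition~\ref{prop:sharp}}

\textbf{The constant 8.} Fix $c<c'<8$. Take one predictor with $X=I$ and levels $\{0\}\cup A\cup A'$, where $|A|=|A'|=m$. Let $\cG=\{\{0\}\cup A,\,A'\}$ and $\cH=\{A,\,\{0\}\cup A'\}$. Put $f=r\one_{A'}$ and $f'=f+re_0$, with $r^2=c'\log(1/\eta)$. For each of the two patterns, take as directions $\pm t$ times its two normalised cluster indicators, where $4e^{-t^2/8}=\eta^{1/4}$. Let the class consist of $f+2B_\cG$ and $f'+2B_\cH$.

The coordinates of vectors in $2B_\cG$ and $2B_\cH$ are at most $2t/\sqrt m$ in absolute value. So the two sets are at distance at least $r-4t/\sqrt m$, and $S_c\le\eta$ throughout the class for large $m$. But every estimator errs at $f$ or at $f'$ with probability at least $\Phi(-r/2)=\eta^{c'/8+o(1)}$. This exceeds $3\eta$ for small $\eta$.

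\noindent\textbf{The margin.} In the one-at-a-time design, let $\cF_{\cG_0}=\{0\}$, and let $\cF_{\cG_1}$ be the support of $v$ with $r=q^{1/4}$. For a generic basis, all these points have pattern $\cG_1$. Here $S_8=e^{-\sqrt q/8}$ at every member. By \eqref{mixture}, every estimator nevertheless errs with probability above $1/4$ at some member.

\noindent\textbf{The constant 2.} Take one predictor with $X=I_p$, and $\delta=1/10$. Consider the means $0$ and $re_1,\dots,re_p$, where $r=\sqrt{2\log(p/\delta)}+\sqrt{2\log(1/\delta)}$. Their patterns are distinct for $p\ge3$. Thresholding the coordinates of $y$ at $\sqrt{2\log(p/\delta)}$ errs with probability at most $\delta/2+\delta/2$. However, the confusion sum at $0$ is $S_c=pe^{-r^2/c}$, which tends to infinity with $p$ if $c>2$. \qed

\subsection{Proof of Proposition~\ref{prop:sizes}}

At most one of the true values lies at distance less than $\Delta/2$ from the fitted value of a cluster. This gives $nw(\cG)\ge\cE(\cG)\Delta^2/4$, as in the proof of Theorem~4 of \citet{bbrm}. So (a) holds.

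Consider two changes to $\cG^*$, neither of which alters its sparsity, and multiply \eqref{bbrm-est} by $n$. Splitting the cluster of size $m$ according to the signs of the noise raises the penalty by $n\lambda$. By the law of large numbers, it lowers the residual sum of squares by $(2/\pi+o_P(1))m$. Merging the singleton into that cluster lowers the penalty by $n\lambda$, and it raises the residual sum of squares by at most $(\Delta+O_P(1))^2=o_P(m)$. With probability tending to one, for every $\lambda$ one of these changes strictly lowers the objective. \qed

\subsection{Proof of Proposition~\ref{prop:pen}}

(i) Declare effect $j$ nonzero when $|y_j-y_0|>\Delta/2$. This errs with probability at most $qe^{-\Delta^2/16}$, which is below $1/p$ for $\Delta=6\sqrt{\log p}$.

(ii) Let $U=d(y,\R\one)^2$ and $t=\mathrm{pen}(\cG_1)-\mathrm{pen}(\cG_0)$. Success at the mean $0$ requires $U\le t$. The mean $\Delta e_0$ has pattern $\cG_1$, and success there requires $U\ge t$. The law of $U$ depends on the mean only through its distance $r$ from $\R\one$, and $r\le\Delta$ for $\Delta e_0$. By \eqref{mixture}, the two laws of $U$ are at total variation distance below $1/2$. As they are continuous, the two error probabilities sum to more than $1/2$.

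(iii) After multiplication by $n$, the penalty of a pattern in \eqref{bbrm-est} is a constant plus $\tau=n(\lambda+\lambda_0)$ for each nonzero effect. Suppose that both success probabilities are at least $3/4$. Freeing effect $j$ in $\cG_0$ lowers the residual sum of squares by at least $(y_j-\bar y)^2$. At the mean $0$, the largest of these quantities exceeds $\log q$ with probability tending to one. Hence $\tau\ge\log q$ for large $q$. Selecting $\cG_1$ requires $U\ge q\tau$. At the mean $\Delta e_0$, Markov's inequality therefore gives
\[
\frac34\le\frac{q+\Delta^2}{q\log q}\le\frac1{\log q}+\frac12,
\]
which is false for large $q$. \qed

\end{document}
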